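# The supports on which the Local Convex Hull density estimator is minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbb X_n$ be an i.i.d. sample from a density $f$ with unknown compact support $S\subset\mathbb R^D$, $D\ge2$. The Local Convex Hull (LoCoH) estimator of Aaron and Garrido attains the Lipschitz minimax rate up to the boundary when $S$ is convex or has the rolling ball property. We determine all the supports on which it does so. With no prior assumption on $S$, the rate is attained if and only if $S$ is standard and has positive reach. This gives a characterization of positive reach by volumes of local convex hulls. For the $L^p$ risk on a Lipschitz support, the minimax rate of smoothness $1+1/p$ requires the concave part of the boundary curvature to be in $L^p$. This condition is also sufficient exactly when $D\le3$ or $p>(D-1)/2$. Finally, we compute the boundary bias, which involves a single principal curvature.

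## 1 Introduction

Kernel density estimators are biased near the boundary of the support. On a known domain, local polynomials remove this bias under weak geometric conditions [9, 10]. Fewer methods apply to an unknown support. Berry and Sauer [8] estimate the distance and direction to a smooth boundary, and [10] treats convex supports by sample splitting. Aaron and Garrido [2] use the local convex hulls of [17, 1], which require no estimate of the boundary.

We first recall **the LoCoH estimator**. Write $H$ for the convex hull, $B(x,r)$ for the closed ball, $|\cdot|$ for the volume and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. Let $C_{x,r}=H(\mathbb X_n\cap B(x,r))$. Let $N^\partial_{x,r}$ and $N^o_{x,r}$ count the observations on its boundary and in its interior. For $A>0$, set

$$\hat f_{r,A}(x)=\frac{N^o_{x,r}}{(n-N^\partial_{x,r})\,|C_{x,r}|}\;\mathbb I_{|C_{x,r}|\ge A\omega_Dr^D}\;\mathbb I_{N^\partial_{x,r}\le n/2}.\tag{1}$$

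Theorem 1 of [2] gives the rate $n^{-1/(D+2)}$ at every point of $S$, for Lipschitz densities bounded below, when $S$ is a convex body or satisfies the inside and outside rolling ball condition. It is also observed there that the method fails at a re-entrant corner.

We study **the converse question**: on exactly which supports does the estimator work? We obtain three answers.

1. Among all compact supports, the pointwise minimax rate is attained precisely on the standard sets of positive reach. No choice of bandwidth enlarges this class (Theorem 1).
2. For the $L^p$ risk, positive reach is replaced by an $L^p$ bound on the concave curvature (Theorem 2). In dimensions two and three, the $L^1$ rate $n^{-2/(D+4)}$ is attained on a Lipschitz support if and only if its boundary has finite total curvature. Re-entrant corners are then allowed.
3. At the boundary, the bias is an explicit multiple of $r(\partial_\nu f+\kappa f)$, where $\kappa$ is the largest concave curvature (Theorem 3).

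The papers [2, 8, 9, 10] give sufficient conditions on the domain. We know of no earlier necessary and sufficient one for a boundary correction with unknown support. Describing the exact class on which a given procedure achieves a given rate is the maxiset approach [18], usually applied to functions. Our results concern the estimator (1), and are not lower bounds for other procedures.

The geometric side of Theorem 1 is **a description of positive reach by volumes**. Positive reach [15] has known descriptions by semiconcave graphs [16, 19] and by connectedness [13]. It is also related to the *distance* from local hulls to the set [5, 7]. The estimator only sees the *volume* between the hull and the set, and this does not control the distance in the way scaling suggests (Proposition 1). A second difficulty is that, for $D\ge4$, the sample hull misses far more volume than the amount we need to detect. Lemma 5 overcomes this. It bounds the missed volume by the Laplacian of the upper face of the hull, and then integrates that Laplacian by parts along the boundary.

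Section 2 states the results, Section 3 gives examples and Section 4 contains the proofs. The purely geometric arguments are in the appendices.

## 2 Main results

### 2.1 Geometric assumptions and statistical model

Throughout, $d=D-1\ge1$, and $B'(y,r)$ is a closed ball of $\mathbb R^d$. A *support* is a nonempty compact set $S$ with $|S\cap B(x,r)|>0$ for all $x\in S$ and $r>0$.

**Definition 1.** $S$ is *standard* if there are $\theta,r_0>0$ such that $|S\cap B(x,r)|\ge\theta\omega_Dr^D$ for all $x\in S$ and $r\le r_0$. It has *positive reach* if all points close enough to $S$ have a unique nearest point in $S$.

**Definition 2** (Defects). For $x\in S$, let $V(x,r)=|H(S\cap B(x,r))\setminus S|$. The *volume defect* and the *distance defect* of $S$ are

$$\operatorname{def}_S(r)=\sup_{x\in S}\frac{V(x,r)}{|H(S\cap B(x,r))|},\qquad h_S(s)=\sup\{\operatorname{dist}(z,S):z\in H(F),\ F\subset S,\ \operatorname{diam}F\le s\}.$$

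The second is the convexity defect function of [5], with diameters in place of radii.

**Definition 3** (Concave curvature in $L^p$). A *chart* is an open cylinder $U\times J$, in some orthonormal coordinates $(y,t)\in\mathbb R^d\times\mathbb R$, in which $S=\{t\le u(y)\}$. Here $U$ is a ball, $J$ is an interval and $u:U\to J$ is Lipschitz. The support is *Lipschitz* if charts cover $\partial S$.

For $1\le p\le\infty$, we write $S\in\mathcal K_p$ if $\partial S$ is covered by charts in which

$$D^2u\le g\,I\quad\text{in the sense of distributions.}\tag{2}$$

Here $g\ge0$ belongs to $L^p(U)$ if $p>1$, and is a finite measure if $p=1$.

Condition (2) is one-sided, so convex corners are always allowed. For $p=1$, it is equivalent locally to $D^2u$ being a measure, and we say that $\partial S$ has *finite total curvature*.

**Definition 4.** For $1\le\beta\le2$, the class $\mathcal F_\beta(S)$ consists of the densities that vanish off $S$, are bounded below on $S$ by some $f_0>0$, and satisfy the following condition. If $\beta=1$, $f|_S$ is Lipschitz. If $\beta>1$, it extends to a function with $(\beta-1)$-Hölder gradient.

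The classical minimax rate for smoothness $\beta$ is $n^{-\beta/(2\beta+D)}$, even when the support is known (see [21]).

### 2.2 Main theoretical results for the pointwise risk

**Theorem 1.** *For any support $S$, the following are equivalent.*

1. *$S$ is standard and has positive reach.*
2. *$\operatorname{def}_S(r)=O(r)$ as $r\to0$.*
3. *For all small enough $A$, all $r_n\asymp n^{-1/(D+2)}$ and all $f\in\mathcal F_1(S)$,*
$$\sup_{x\in S}\mathbb E\big(\hat f_{r_n,A}(x)-f(x)\big)^2=O(n^{-2/(D+2)}).$$
4. *There are $A>0$ and a sequence $r_n\to0$ such that, for all $f\in\mathcal F_1(S)$,*
$$\sup_{x\in S}\mathbb E\big|\hat f_{r_n,A}(x)-f(x)\big|=O(n^{-1/(D+2)}).$$
5. *There are $A>0$, $r_n\asymp n^{-1/(D+2)}$ and one density $f\in\mathcal F_1(S)$ such that*
$$\sup_{x\in S}\big|\mathbb E\hat f_{r_n,A}(x)-f(x)\big|=O(r_n).$$

Points 2, 4 and 5 do not even assume that $S$ has an interior point. Any improvement on the order $r$ forces convexity.

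**Corollary 1.** *For any support $S$, the following are equivalent.*

1. *$S$ is a finite union of pairwise disjoint convex bodies.*
2. *$\operatorname{def}_S(r)=o(r)$.*
3. *For the uniform density, some $A>0$ and some $r_n\asymp n^{-1/(D+2)}$, the bias is $o(r_n)$ uniformly on $S$.*

### 2.3 Main theoretical results for the integrated risk

Let $R_p(f)=\big(\mathbb E\int_S|\hat f_{r_n,A}-f|^p\big)^{1/p}$. A bias of order $r$ on a boundary layer of width $r$ has $L^p$ norm of order $r^{1+1/p}$. This is why we pair the exponent $p$ with the smoothness $1+1/p$.

**Theorem 2.** *Let $1\le p<\infty$, $\beta=1+1/p$ and $r_n\asymp n^{-1/(2\beta+D)}$.*

1. *Suppose that $S$ is Lipschitz and that $R_p(f)=O(n^{-\beta/(2\beta+D)})$ for some $A>0$ and some $f\in\mathcal F_1(S)$. Then $S\in\mathcal K_p$, and (2) holds locally in every chart.*
2. *Suppose that $D\le3$ or $p>(D-1)/2$. If $S\in\mathcal K_p$, then $R_p(f)=O(n^{-\beta/(2\beta+D)})$ for all small enough $A$ and all $f\in\mathcal F_\beta(S)$.*
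3. *Suppose that $D\ge4$ and $p\le(D-1)/2$. There is $S\in\mathcal K_p$ such that, for the uniform density $f$ and every $A>0$, $\limsup_n n^{\beta/(2\beta+D)}R_p(f)=\infty$.*

The range in point 2 is exactly the range of the embedding $W^{2,p}(\mathbb R^{D-1})\subset L^\infty$. Outside it, we do not have a geometric description of the admissible supports.

### 2.4 The exact boundary bias

Call $x_0\in\partial S$ a *second order point* if the following holds, in coordinates centred at $x_0$ with last basis vector $\nu$. There is a quadratic form $q(y)=\frac12\langle My,y\rangle$ such that, for every $\varepsilon>0$, in some neighbourhood of $x_0$,

$$\{t\le q(y)-\varepsilon\|y\|^2\}\subset S\subset\{t\le q(y)+\varepsilon\|y\|^2\}.$$

Set $\kappa=\max(0,\lambda_{\max}(M))$. On the supports of Theorem 1, almost every boundary point is a second order point, by Proposition 5 and Alexandrov's theorem. For $0\le\lambda<1$, let

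$$w_\lambda=|\{z\in B(0,1):z_D\le\lambda\}|,\qquad b_\lambda=\frac{\omega_{D-1}(1-\lambda^2)^{(D+1)/2}}{(D+1)\,w_\lambda}.$$

**Theorem 3.** *Let $x_0$ be a second order point and let $f\in\mathcal F_1(S)$ be the restriction of a $\mathcal C^1$ function. Let $A<1/2$, $r_n\asymp n^{-1/(2\beta+D)}$ with $\beta\in[1,2]$, and $x_n=x_0-\lambda r_n\nu$. Then*

$$\frac{\mathbb E\hat f_{r_n,A}(x_n)-f(x_n)}{r_n}\longrightarrow \mathfrak b:=-b_\lambda\big(\partial_\nu f(x_0)+\kappa f(x_0)\big).$$

*If $nr_n^{D+2}\to c\in(0,\infty)$, then $(\hat f_{r_n,A}(x_n)-f(x_n))/r_n$ converges in law to a Gaussian with mean $\mathfrak b$ and variance $f(x_0)/(cw_\lambda)$.*

Only the most concave direction contributes: the other principal curvatures do not appear.

## 3 Examples

- An annular sector is neither convex nor has the rolling ball property, but it satisfies Theorem 1. So does the image of any convex body by a $\mathcal C^2$ diffeomorphism.
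- Take a planar support that is smooth except near one point, where it equals $\{t\le|y|^{1+\gamma}\}$ with $0<\gamma<1$. Its boundary is $\mathcal C^1$, yet the pointwise rate is lost. The rate of Theorem 2 holds if and only if $p<1/(1-\gamma)$.
- On a non-convex Lipschitz polyhedron in dimension two or three, the rate of Theorem 2 holds for $p=1$ and for no other $p$.

Scaling suggests that a volume defect of order $r^\alpha$ should correspond to a distance defect of order $s^{1+\alpha}$. This is false for $\alpha<1$, where $2/(2-\alpha)<1+\alpha$.

**Proposition 1.** *Let $0<\alpha<1$. If $\operatorname{def}_S(r)=O(r^\alpha)$, then $h_S(s)=O(s^{2/(2-\alpha)})$. For every $D\ge3$, this exponent cannot be improved.*

The two exponents meet at $\alpha=1$, which is the case of Theorem 1.

## 4 Proofs

### 4.1 Notations and probabilistic bounds

Unless stated otherwise, $r=r_n\asymp n^{-1/(2\beta+D)}$ with $\beta\in[1,2]$. Thus $nr^D\asymp r^{-2\beta}$ and $r^D\lesssim r^\beta$. Implied constants do not depend on $n$ or $x$, and $\|\cdot\|_k$ is the norm of $L^k(\mathbb P)$.

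For $x\in S$, write $B=B(x,r)$, $C=C_{x,r}$ and $\hat f=\hat f_{r,A}(x)$. Let $E$ be the event on which both indicators in (1) equal one. Define

$$m=\frac{\mathbb I_E}{|C|}\int_Cf,\qquad W=W_x=1-\mathbb I_E\frac{|C\cap S|}{|C|}.$$

Directly from the definitions,

$$\frac{|C\setminus S|}{\omega_Dr^D}\le W\le\mathbb I_{E^c}+\frac{V(x,r)}{A\omega_Dr^D},\qquad f(x)-m=f(x)W+O(r).\tag{3}$$

The remainder $O(r)$ is deterministically bounded, and it vanishes when $f$ is uniform.

**Lemma 1.** *For any $r\to0$, we have $\mathbb E[\hat f\mid C]=m+O(r^D)$. If $nr^D\ge1$, then $\|\hat f-\mathbb E[\hat f\mid C]\|_k\lesssim(nr^D)^{-1/2}$ for each $k<\infty$.*

*Proof.* We argue as in [6, 2]. Almost surely, $N^\partial$ is the number of vertices of $C$ whenever $|C|>0$. Given the vertices and their indices, the other observations are i.i.d. with law $\mathbb P_X$ conditioned to avoid $B\setminus C$. Hence, on $E$,

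$$N^o\mid C\sim\operatorname{Binomial}\Big(n-N^\partial,\ \frac{\mathbb P_X(C)}{1-\mathbb P_X(B\setminus C)}\Big).\tag{4}$$

The first claim follows because $\mathbb P_X(B)=O(r^D)$. The second follows from Rosenthal's inequality, since the denominator in (1) is at least $A\omega_Dnr^D/2$ on $E$. ∎

In particular,

$$f(x)-\mathbb E\hat f=f(x)\,\mathbb EW+O(r),\tag{5}$$

with remainder $O(r^D)$ when $f$ is uniform.

The next bound is not sharp (see [12]), but it holds for every support.

**Lemma 2.** *For each $k<\infty$, $\big\||(S\cap B)\setminus C|\big\|_k\lesssim r^{D+2\beta/(D+1)}$. If $|S\cap B|\ge\theta\omega_Dr^D$ for a fixed $\theta>A$, then $\mathbb P(E^c)=O(r^k)$ for every $k$.*

*Proof.* Split $x+[-r,r]^D$ into $l^D$ equal cubes. By convexity, those meeting $\partial C$ have total volume $O(r^D/l)$. Any other cube $Q$ either lies in $C$, or is such that $Q\cap B$ contains no observation. With $a=|Q\cap S\cap B|$,

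$$\|a\,\mathbb I_{Q\cap B\cap\mathbb X_n=\emptyset}\|_k\le ae^{-nf_0a/k}\le k/(nf_0).$$

The norm to be bounded is therefore $O(r^D/l+l^D/n)$. Take $l=\lceil(nr^D)^{1/(D+1)}\rceil$.

For the second claim, $|C|<A\omega_Dr^D$ forces $|(S\cap B)\setminus C|>(\theta-A)\omega_Dr^D$, and we apply Markov's inequality with a high moment. Also, $\mathbb P(N^\partial>n/2)\le e^{-n/8}$ for large $n$ by Hoeffding's inequality. ∎

**Lemma 3.** *There is $\Lambda=\Lambda(D,f_0)$ such that the following event $\mathcal N$ has probability tending to one, uniformly in $S$ and $f$: every intersection $R$ of at most $2D$ open or closed half-spaces with $|R\cap S|\ge\eta:=\Lambda\ln n/n$ contains an observation.*

*Proof.* These sets form a class of finite VC dimension $v$. By the $\varepsilon$-net theorem [11], the probability that the sample misses one of them with mass at least $\varepsilon\ge8/n$ is at most $2(2n+1)^v2^{-n\varepsilon/2}$. Take $\varepsilon=f_0\eta$. ∎

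Note that $\eta\lesssim r^{D+2}\ln n=o(r^{D+1})$.

### 4.2 From curvature to volume

**Lemma 4.** *Let $1\le p\le\infty$, with $D\le3$ or $p>d/2$. If $S\in\mathcal K_p$, then $\|V(\cdot,r)\|_{L^p(S)}=O(r^{D+1+1/p})$ as $r\to0$. For $p=\infty$, the bound holds for the supremum over $S$.*

*Proof.* We have $V(x,r)=0$ if $\operatorname{dist}(x,\partial S)>r$. Otherwise, for small $r$, the ball $B(x,2r)$ lies in a fixed compact part of one of finitely many charts satisfying (2). There $x=(y,t)$ with $|t-u(y)|\lesssim r$. Let $\Omega=B'(y,r)$ and let $\bar u$ be the least concave majorant of $u$ on $\Omega$. Then $V(x,r)\le\int_\Omega(\bar u-u)$.

First let $p>\max(1,d/2)$. We use a one-sided form of the finite element interpolation bound [4]. By mollification, we may assume that $u$ and $g$ are smooth. For a finite set $F\subset\Omega$, let $\bar u_F$ be the least concave function on $H(F)$ that dominates $u$ on $F$. There is a triangulation of $H(F)$ on whose simplices $\bar u_F$ is the affine interpolant of $u$.

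On such a simplex $T$, with vertices $z_i$ and barycentric coordinates $a_i(z)$, Taylor's formula gives

$$\bar u_F(z)-u(z)=\sum_ia_i(z)\int_0^1(1-s)\,D^2u\big(z+s(z_i-z)\big)[z_i-z,z_i-z]\,ds.$$

The right side is at most $4r^2\sum_i\int_0^1(1-s)\,g(z+s(z_i-z))\,ds$. The map $z\mapsto z+s(z_i-z)$ sends $T$ into $T$ and has Jacobian $(1-s)^d$. Therefore

$$\|(\bar u_F-u)_+\|_{L^p(T)}\le4Dr^2\,\|g\|_{L^p(T)}\int_0^1(1-s)^{1-d/p}\,ds,$$

and the last integral is finite. Sum over the simplices and let $F$ increase to a dense set. Fatou's lemma and Hölder's inequality give

$$V(x,r)\lesssim r^{2+d-d/p}\,\|g\|_{L^p(B'(y,2r))}.\tag{6}$$

The remaining case is $p=1$ with $d\le2$. The embedding $W^{2,1}\subset L^\infty$ [3] and Poincaré's inequality give an affine $\ell$ with $\sup_\Omega|u-\ell|\lesssim r^{2-d}|D^2u|(B'(y,2r))$. Since $\bar u-u\le2\sup_\Omega|u-\ell|$, the bound (6) holds with $|D^2u|(B'(y,2r))$ in place of the norm of $g$.

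For $p=\infty$, (6) is the claim. For $p<\infty$, raise (6) to the power $p$ and integrate in $(y,t)$. Fubini's theorem gives $O(r^{(2+d)p-d}\cdot r^d\cdot r)$, as required. ∎

### 4.3 From volume to curvature

**Lemma 5.** *Let $f\in\mathcal F_1(S)$, and consider a chart in which $u$ is $L$-Lipschitz. Let $\lambda=\lambda_n\in[0,1/2]$ and*

$$x_y=(y,u(y)-\lambda r),\qquad G_n(y)=r^{-D-1}\,\mathbb E|C_{x_y,r}\setminus S|.$$

*There is $c_0=c_0(D,L)$ such that, for every unit vector $e$ and every nonnegative $\psi\in\mathcal C_c^\infty(U)$,*

$$\int u\,\partial_e^2\psi\le c_0\liminf_n\int G_n\psi.$$

*Proof.* Take $n$ large and $y\in\operatorname{supp}\psi$, so that $B=B(x_y,r)$ lies in the chart. Steps 1 and 2 are deterministic and take place on $\mathcal N$. Put $\rho=r/(8+8L)$ and $t_0=u(y)-\lambda r-r/4$.

**Step 1: the upper face of the hull.** The ball $B((y,t_0),2\rho)$ lies in $S\cap B$. If some point of $B((y,t_0),\rho)$ were outside $C$, separation would give a ball of radius $\rho/2$ inside $S\cap B$ with no observation. This is impossible on $\mathcal N$.

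Hence $v(z)=\max\{t:(z,t)\in C\}$ is defined and concave on $B'(y,\rho)$. On this ball $v\ge t_0$, $u\ge t_0$ and $|u-v|\lesssim r$. Moreover,

$$\int_{B'(y,\rho)}(v-u)_+\le|C\setminus S|.\tag{7}$$

Fix a smooth probability density $\phi$, compactly supported in the open unit ball of $\mathbb R^d$ and positive on $B'(0,3/4)$. For $0\le j\le D$, set

$$\rho_j=2^{-j}\rho,\qquad\phi_j=\rho_j^{-d}\phi(\cdot/\rho_j),\qquad\Phi_j(y)=\int_{B'(y,\rho_j)}|u-v|.$$

With a constant depending only on $D$ and $L$,

$$\big\|D^2\big((u-v)*\phi_j\big)(y)\big\|\lesssim r^{-d-2}\,\Phi_j(y).\tag{8}$$

**Step 2: the volume missed by the hull.** Let $\mu=-\Delta v$, which is a positive measure, and fix $j<D$. Consider the cubes $Q$ of a grid of side $\zeta=r^{1+1/(2d)}$ that meet $B'(y,\rho_{j+1})$. Let $\ell_Q\ge v$ be an affine function touching $v$ at the centre $z_Q$ of $Q$.

The set $R=\{z\in Q,\ \ell_Q(z)<t<u(y)+r/8\}$ lies in $B$ and is disjoint from $C$. It contains no observation, so

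$$\int_Q(u-\ell_Q)_+=|R\cap S|<\eta.$$

Next, $\ell_Q-v$ is convex, nonnegative and zero at $z_Q$. Its mean $M(s)$ over the sphere of radius $s$ about $z_Q$ is thus increasing and convex, with $M(0)=0$. By the divergence theorem,

$$M(s)\le sM'(s+)=\frac{s^{2-d}\,\mu(B'(z_Q,s))}{d\,\omega_d}.$$

Taking $s=\sqrt d\,\zeta/2$ gives $\int_Q(\ell_Q-v)\lesssim\zeta^2\mu(B'(z_Q,s))$. These balls have bounded overlap and lie in $B'(y,3\rho_j/4)$. Summing over $Q$,

$$\int_{B'(y,\rho_{j+1})}(u-v)_+\lesssim(r/\zeta)^d\eta+\zeta^2r^d\,\big(-\Delta(v*\phi_j)(y)\big).$$

Combine this with (7), and use (8) to replace $v$ by $u$ in the last term. For constants $c_1,c_2$ depending only on $D$ and $L$,

$$\Phi_{j+1}(y)\le|C\setminus S|+c_1(r/\zeta)^d\eta-c_1\zeta^2r^d\,\Delta(u*\phi_j)(y)+c_2(\zeta/r)^2\,\Phi_j(y).\tag{9}$$

**Step 3: averaging along the boundary.** Let $\Gamma=\int G_n\psi$ and $a_j=r^{-d-2}\int\psi(y)\,\mathbb E[\Phi_j(y)\mathbb I_{\mathcal N}]\,dy$. The Laplacian in (9) is deterministic, and

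$$\int\psi\,\Delta(u*\phi_j)=\int(u*\phi_j)\,\Delta\psi=O(1).$$

Also, $r^{-2}\zeta^{-d}\eta\lesssim r^{1/2}\ln n$ and $(\zeta/r)^2=r^{1/d}$. Since $d+2=D+1$, (9) yields

$$a_{j+1}\le\Gamma+o(1)+c_2r^{1/d}a_j.$$

We have $a_0=O(1/r)$. After $D=d+1$ steps, we obtain $a_D\le2\Gamma+o(1)$.

Finally, $\partial_e^2(v*\phi_D)(y)\le0$ by concavity. So (8) gives

$$\mathbb P(\mathcal N)\int(u*\phi_D)\,\partial_e^2\psi\le c_3(D,L)\,a_D.$$

Letting $n\to\infty$ concludes the proof. ∎

### 4.4 Proofs for the pointwise risk

*Proof of Theorem 1.* Here $\beta=1$.

**1 ⇒ 2.** Proposition 5 gives $S\in\mathcal K_\infty$, and Lemma 4 gives $V(x,r)\lesssim r^{D+1}$. By standardness, $|H(S\cap B)|\gtrsim r^D$.

**2 ⇒ 3.** By Proposition 2, $S$ is standard with some constant $\theta$. For $A<\theta$, (3) and Lemma 2 give $\|W\|_2\lesssim r$. Lemma 1 then gives $\|\hat f-f(x)\|_2\lesssim r$.

**3 ⇒ 4** is immediate.

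**4 ⇒ 5.** It suffices to show that $r_n\asymp n^{-1/(D+2)}$. Fix $x\in S$.

First take $f(z)$ proportional to $1+\operatorname{diam}S-\|z-x\|$ on $S$. On $E$, at least half of the volume of $C$ is at distance $(A/2)^{1/D}r$ or more from $x$. Thus $f(x)-m\gtrsim r$, and this also holds on $E^c$. By Lemma 1, the bias is $\gtrsim r$, so $r_n\lesssim n^{-1/(D+2)}$.

Now take $f$ uniform. On $\{W>1/2\}$, the conditional bias is $\gtrsim1$. On $\{W\le1/2\}$, the binomial law (4) has mean $\asymp nr^D$ and parameter at most $1/2$. Its mean absolute deviation about any point is then $\gtrsim\min(nr^D,\sqrt{nr^D})$. Hence $\mathbb E|\hat f-f(x)|\gtrsim\min(1,(nr^D)^{-1/2})$, so $r_n\gtrsim n^{-1/(D+2)}$.

**5 ⇒ 1.** By (5), $\sup_x\mathbb EW_x\lesssim r$. With $a=2/(D+1)$, Lemma 2 gives

$$\mathbb E\big[W+r^{-D}|(S\cap B)\setminus C|\big]\lesssim r^a.$$

For each $x\in S$ and each large $n$, some realization $K$ of $C$ satisfies the same bound. For that realization $W<1$, so $E$ holds. By (3),

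$$|K|\ge A\omega_Dr^D,\qquad|K\triangle(S\cap B)|\lesssim r^{D+a}.$$

Propositions 3 and 4 show that $S$ is Lipschitz. In any chart, (3) gives $G_n\le\omega_D\sup_x\mathbb EW_x/r=O(1)$. Lemma 5 with $\lambda=0$ then gives (2) with $g$ constant. So $S\in\mathcal K_\infty$, and Proposition 5 concludes. ∎

*Proof of Corollary 1.* Under point 1, $\operatorname{def}_S(r)=0$ for small $r$. Under point 2, Proposition 2, Lemma 2 and (3) give $\sup_x\mathbb EW_x=o(r)$ for small $A$, and (5) gives point 3.

Under point 3, Theorem 1 and Proposition 5 show that $S$ is Lipschitz, and (5) gives $\sup_x\mathbb EW_x=o(r)$. By Lemma 5, $u$ is concave in every chart. Thus $S$ is locally convex and has finitely many components. Each is convex by the Tietze–Nakajima theorem [22], which states that a closed, connected, locally convex set is convex. ∎

### 4.5 Proofs for the integrated risk

*Proof of Theorem 2, point 1.* Fix a chart and a ball $U'$ with closure in $U$. The layer $\{(y,u(y)-\lambda r):y\in U',\ 0\le\lambda\le1/2\}$ has volume $O(r)$. By Jensen's inequality and (5),

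$$r\int_0^{1/2}\!\!\int_{U'}\big(\mathbb EW_{(y,u(y)-\lambda r)}\big)^p\,dy\,d\lambda\lesssim R_p(f)^p+r^{p+1}\lesssim r^{p+1}.$$

By (3), we can therefore choose $\lambda_n$ so that $G_n$ is bounded in $L^p(U')$. A subsequence converges weakly to some $g$, which is in $L^p(U')$ if $p>1$ and is a finite measure if $p=1$. Lemma 5 gives $D^2u\le c_0gI$ on $U'$. ∎

*Proof of point 2.* A Lipschitz support is standard, and we take $A<\theta$. By Lemma 1, it suffices to bound $m-f(x)$.

The set $\{x\in S:\operatorname{dist}(x,\partial S)\le r\}$ has volume $O(r)$. On it, (3) and Lemma 2 give $\|m-f(x)\|_p\lesssim r+r^{-D}V(x,r)$. By Lemma 4, its contribution to $R_p(f)$ is $O(r^{1+1/p})$.

At the other points of $S$ we have $B\subset S$. Since $\int_B(z-x)\,dz=0$, Taylor's formula gives, on $E$,

$$|m-f(x)|\lesssim r^\beta+r^{1-D}|B\setminus C|.$$

By Lemma 2, $\|m-f(x)\|_p\lesssim r^\beta+r^{1+2\beta/(D+1)}$. This is $O(r^\beta)$, because $p\ge d/2$ is equivalent to $2\beta/(D+1)\ge1/p$. ∎

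*Proof of point 3.* Here $d\ge3$ and $p\le d/2$. We add small spikes to one face of a cube.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The function $\chi(y)=\varphi(\ln\|y\|/\ln\delta)$ equals $1$ near $0$ and is supported in $B'(0,\sqrt\delta)$. It satisfies $\int\|D^2\chi\|^{d/2}\lesssim|\ln\delta|^{1-d/2}$, so $\|D^2\chi\|_{L^p}\to0$ as $\delta\to0$.

Take disjoint cubes $Q_k\subset[1/4,3/4]^d$ and let $a_k=k|Q_k|^{-1/p}$. Choose such a function $\chi_k$, supported in $B'(0,1/100)$, with $\|D^2\chi_k\|_{L^p}\le2^{-k}/a_k$. Let $s_k=r_{n_k}$, where $n_k$ will be taken large in terms of $Q_k$ and $\chi_k$. Let $Z_k$ be the set of $z\in s_k\mathbb Z^d$ with $B'(z,s_k)\subset Q_k$. Define

$$u_k(y)=a_ks_k^2\sum_{z\in Z_k}\chi_k\Big(\frac{y-z}{s_k}\Big),\qquad S=\Big\{(y,t):y\in[0,1]^d,\ -1\le t\le\sum_ku_k(y)\Big\}.$$

Then $\|D^2u_k\|_{L^p}\le2^{-k}$. For $n_k$ large, $u_k$ and $\nabla u_k$ are bounded by $2^{-k}$. So $S\in\mathcal K_p$ and $1\le|S|\le2$.

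Let $n=n_k$, $r=s_k$ and $\xi=a_kr^2$. Take $z\in Z_k$ and $x\in S$ with $\|x-(z,0)\|<r/2$. Since $\eta=o(r^{D+1})$, we may choose $n_k$ so that $\mathbb P(\mathcal N)\ge1/2$ and the following hold on $\mathcal N$.

- The spike over $z$ contains an observation of height at least $\xi/2$.
- The observations in $B'(z,r/3)\times[-\xi/10,0]$ have projections whose hull contains $B'(z,r/4)$. This follows by separation, as in Step 1 of Lemma 5.

All these observations lie in $B(x,r)$. By convexity, $C$ contains $B'(z,r/10)\times[0,\xi/5]$. The boundary of $S$ has height zero over $B'(z,r/10)\setminus B'(z,r/100)$. Hence $|C\setminus S|\gtrsim a_kr^{D+1}$ on $\mathcal N$, and $\mathbb EW_x\gtrsim a_kr$ by (3).

The points $x$ considered fill a volume $\gtrsim r|Q_k|$. By (5),

$$R_p(f)\ge c\,a_kr\,(r|Q_k|)^{1/p}-O(r^D)=ck\,r^\beta-O(r^D),$$

with $c>0$ independent of $k$. ∎

### 4.6 Proof of Theorem 3

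Let $x=x_n$, $\sigma=\sqrt{1-\lambda^2}$ and $\gamma_D=\omega_{D-1}/(D+1)$. We first show that

$$r^{-D-1}|C\setminus S|\longrightarrow\gamma_D\,\kappa\,\sigma^{D+1},\tag{10}$$

boundedly and in probability. The function $q^*(y)=q(y)+\frac\kappa2(\sigma^2-\|y\|^2)$ is concave, and $\int(q^*-q)_+=\gamma_D\kappa\sigma^{D+1}$. Work in the coordinates $(y/r,t/r^2)$, which divide volumes by $r^{D+1}$.

**Upper bound.** Fix $\varepsilon>0$, take $r$ small, and let $(y,t)$ be a rescaled point of $S\cap B$. If $\|y\|^2\le\sigma^2+\varepsilon$, then $t\le q(y)+\varepsilon\le q^*(y)+(1+\kappa)\varepsilon$. Otherwise, the equation of $B$ gives $t\le-\varepsilon/(2r)\le q^*(y)$. So the rescaled hull lies in the convex set $\{\|y\|\le1,\ t\le q^*(y)+(1+\kappa)\varepsilon\}$. Its points outside $S$ satisfy $t>q(y)-\varepsilon$. This gives the upper bound in (10).

**Lower bound.** Let $O=\{\|y\|<\sigma,\ t<q(y)\}$. For large $n$, each fixed closed cube in $O$ comes from a box in $S\cap B$ of volume $\asymp r^{D+1}$. On $\mathcal N$, that box contains an observation. Every point of the open set $H(O)$ is interior to the hull of finitely many points of $O$. It therefore belongs to the rescaled $C$ on $\mathcal N$, for all $n$ beyond a deterministic threshold.

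Suppose $\kappa>0$, the other case being trivial. Then $q^*$ is affine along lines parallel to a top eigenvector of $M$, and it equals $q$ on $\{\|y\|=\sigma\}$. Hence $H(O)\supset\{\|y\|<\sigma,\ t<q^*(y)\}$. Each point with $t>q(y)$ is eventually outside the rescaled $S$. Fatou's lemma completes the proof of (10).

**Conclusion.** On $E$,

$$m-f(x)=-f(x)\frac{|C\setminus S|}{|C|}+\frac1{|C|}\int_{C\cap S}\langle\nabla f(x_0),z-x\rangle\,dz+o(r).$$

By Lemma 2 and (10), the sets $(C-x)/r$ and $((C\cap S)-x)/r$ converge in measure, in probability, to $\{z\in B(0,1):z_D\le\lambda\}$. This set has volume $w_\lambda\ge\omega_D/2$ and first moment $-\gamma_D\sigma^{D+1}\nu$. Thus $(m-f(x))/r\to\mathfrak b$ in probability, and this ratio is bounded on $E$. Since $\mathbb P(E^c)=o(r)$ by Lemma 2, Lemma 1 gives the limit of the bias.

The central limit theorem applied to (4) shows that, conditionally on $C$, $\sqrt{nr^D}(\hat f-\mathbb E[\hat f\mid C])$ is asymptotically centred Gaussian with variance $f(x_0)/w_\lambda$. This gives the limit law. ∎

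## A Technical results on almost convex sets

Write $F^{+s}=\{z:\operatorname{dist}(z,F)\le s\}$.

**Proposition 2.** *If $\operatorname{def}_S(r)=O(r^\alpha)$ for some $\alpha>0$, then $S$ is standard.*

*Proof.* Let $K=H(S\cap B(x,r))$. The set $(x+K)/2$ lies in $K\cap B(x,r/2)$ and has volume $2^{-D}|K|$. So, for small $r$,

$$|S\cap B(x,r/2)|\ge2^{-D}\big(1-2^D\operatorname{def}_S(r)\big)\,|S\cap B(x,r)|.$$

Iterate from a small radius $r_0$. The product of the correction factors converges to a positive limit, and $\inf_{x\in S}|S\cap B(x,r_0)|>0$ by compactness. ∎

**Proposition 3.** *Let $a,A>0$ and $\Lambda>1$. Consider a set of radii that meets $[s,\Lambda s]$ for all small $s$. Suppose that, for each such radius $r$ and each $x\in S$, some convex $K\subset B(x,r)$ satisfies*

$$|K|\ge A\omega_Dr^D,\qquad|K\triangle(S\cap B(x,r))|\le Mr^{D+a}.$$

*Then $S$ is standard and $h_S(s)=O(s^{1+a/D})$.*

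*Proof.* Standardness is immediate. Let $F\subset S$ have diameter at most $s$. Take $x\in F$, an admissible $r\in[2s,2\Lambda s]$ and the corresponding $K$. Set $\varepsilon=M'r^{a/D}$, with $M'$ a large constant.

For $z\in F$, the set $S\cap B(z,\varepsilon r)$ lies in $B(x,r)$ and has volume larger than $Mr^{D+a}$. It therefore meets $K$. Hence $H(F)\subset K^{+\varepsilon r}$.

For $z\in K$, the set $z+\frac\varepsilon2(K-z)$ lies in $K\cap B(z,\varepsilon r)$ and also has volume larger than $Mr^{D+a}$. It therefore meets $S$. Hence $H(F)\subset S^{+2\varepsilon r}$. ∎

**Proposition 4.** *If $S$ is standard and $h_S(s)\le Ms^{1+\gamma}$ for small $s$, with $\gamma>0$, then $S$ is Lipschitz.*

*Proof.* We first show that, for small $s$ and $F\subset S$ with $\operatorname{diam}F\le s$,

$$B(z,4Ms^{1+\gamma})\subset H(F)\ \Longrightarrow\ z\in S.\tag{11}$$

With $\xi=Ms^{1+\gamma}$, the hypothesis gives $B(z,4\xi)\subset S^{+\xi}$. Let $F'=S\cap B(z,5\xi)$. Then $B(z,4\xi)\subset H(F')^{+\xi}$, and comparing support functions gives $B(z,3\xi)\subset H(F')$. As $h_S(10\xi)\le\xi/2$, we obtain $B(z,2\xi)\subset S^{+\xi/2}$. This is the initial inclusion with $\xi/2$ in place of $\xi$. Iterating gives $\operatorname{dist}(z,S)=0$.

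Now fix $x\in\partial S$ and a small $s$. The hull of $S\cap B(x,s)$ has volume at least $\theta\omega_Ds^D$ and surface area at most $D\omega_Ds^{D-1}$. Its inradius is thus at least $\theta s/D$. By (11), $S$ contains a ball $B(z,\delta s)\subset B(x,s)$, with $\delta=\theta/(2D)$.

Let $x'\in S\cap B(x,\delta s/4)$ and $z_t=x'+t(z-x')$. Set

$$\delta_0=\delta,\qquad\delta_{j+1}=\delta_j-24M(3\cdot2^{-j}s)^\gamma.$$

For $s$ small, all $\delta_j\ge3\delta/4$. Suppose that $B(z_{2^{-j}},2^{-j}\delta_js)\subset S$, which is true for $j=0$. The union of this ball with $\{x'\}$ has diameter at most $3\cdot2^{-j}s$. Its hull contains $B(z_t,t\delta_js)$ for $t\le2^{-j}$. By (11),

$$B(z_t,t\delta_{j+1}s)\subset S\qquad\text{for }2^{-j-1}\le t\le2^{-j}.$$

By induction, $x'+tw\in S$ for all $x'\in S\cap B(x,\delta s/4)$, $t\in[0,1]$ and $w\in B(z-x,\delta s/2)$. By Rockafellar's criterion [20], a closed set with this uniform cone property is, near $x$, the region below a Lipschitz graph. ∎

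The next fact is essentially known [16, 19]. We include a short proof.

**Proposition 5.** *$S$ is standard with positive reach if and only if $S\in\mathcal K_\infty$.*

*Proof.* Suppose that $S$ is standard with reach $\tau>0$. By [5, Lemma 12], $h_S(s)\le\tau-\sqrt{\tau^2-s^2}\le s^2/\tau$ for $s<\tau$. So $S$ is Lipschitz by Proposition 4. In a chart, the midpoint of the two points $(y\pm w,u(y\pm w))$ is within $O(\|w\|^2)$ of $S$. Hence $u(y+w)+u(y-w)-2u(y)\lesssim\|w\|^2$ for small $w$, which gives (2) with $g$ constant.

Conversely, let $S\in\mathcal K_\infty$. It is Lipschitz, hence standard. A finite cover by charts gives $M,s_1>0$ such that any $x,x'\in S$ with $\|x-x'\|\le s_1$ have their midpoint within $M\|x-x'\|^2/8$ of $S$.

Suppose that $z$ has two nearest points $x\ne x'$ in $S$, at distance $s\le s_1/2$. Their midpoint is at distance at most $s-\|x-x'\|^2/(8s)$ from $z$, and so at least $\|x-x'\|^2/(8s)$ from $S$. Hence $s\ge1/M$, and the reach is positive. ∎

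## B Proof of Proposition 1

**Upper bound.** By Propositions 2, 3 and 4, applied with $K=H(S\cap B(x,r))$, the support is Lipschitz. In a chart, take $x=(y,u(y))$ and $\rho=r/(8+8L)$. The upper face $v$ of $K$ is concave on $B'(y,\rho)$. On this ball $v\ge u$, and $\int(v-u)\lesssim r^{D+\alpha}$.

We mollify, as in the description of smoothness by mean oscillations [14]. As in (8), the mollification $u_\rho$ of $u$ at scale $\rho$ satisfies $D^2u_\rho\lesssim\rho^{\alpha-1}I$. Also, $|u-u_\rho|\le L\rho$. For a convex combination of points $y_i$ with mutual distances at most $s$, it follows that

$$\sum a_iu(y_i)-u\Big(\sum a_iy_i\Big)\lesssim\rho+\rho^{\alpha-1}s^2.$$

The choice $\rho=s^{2/(2-\alpha)}$ gives the bound.

**Sharpness.** We cut small notches in the edge of a wedge. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Set $l_k=10^{-k}$, $t_k=l_k^{2/(2-\alpha)}$, and

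$$w(s)=\sum_{k\ge1}t_k\,\chi\Big(\frac{s-8l_k}{l_k}\Big),\qquad S=\big\{z\in[-1,1]^D:z_D\le\min(-|z_2|,-w(z_1))\big\}.$$

The function $w$ is Lipschitz and $S$ is standard. The points $7l_ke_1$ and $9l_ke_1$ belong to $S$, and their midpoint is at distance $\gtrsim t_k$ from $S$. So $h_S(2l_k)\gtrsim l_k^{2/(2-\alpha)}$.

It remains to show that $V(x,r)\lesssim r^{D+\alpha}$. Consider the projection of $B(x,r)$ on the first axis.

Suppose first that it meets no bump with $l_k>r$. The local hull lies in the convex wedge $\{z\in[-1,1]^D:z_D\le-|z_2|\}$, so

$$V(x,r)\lesssim r^{D-3}\sum_{l_k\le r}l_kt_k^2\lesssim r^{D-2+4/(2-\alpha)}\le r^{D+\alpha}.$$

Otherwise it meets one such bump $k$, and no other bump. On the projection there is an affine $\ell$ with $0\le w-\ell\lesssim r^2t_k/l_k^2=r^2t_k^{\alpha-1}$. The local hull lies in the convex set $\{z_D\le\min(-|z_2|,-\ell(z_1))\}$. Its points outside $S$ satisfy $|z_2|\le t_k$ and $-w(z_1)<z_D\le-\ell(z_1)$. Therefore

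$$V(x,r)\lesssim r^{D-2}\min(r,t_k)\,r^2t_k^{\alpha-1}\le r^{D+\alpha}.\qquad∎$$
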